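# Optimal Mobility for Poisson Fleets of Mobile Data Collectors: Delay Limits at a Tagged Sensor

Claude

*Autonomous unpublished manuscript*

**Abstract**—We determine how far the delay at an Internet of Things (IoT) sensor can be reduced by redesigning the motion of its mobile data collectors (MDCs). We use the tagged-sensor model of Sun et al., in which transmissions during contact succeed independently, but without their renewal approximation. For Poisson MDCs with independent, position-blind and traffic-blind trajectories under a mean-speed budget, straight motion at one constant speed minimizes the backlog in the increasing convex order at every load. We derive an explicit lower bound on mean delay, which this motion attains as the slot length vanishes. At distance $\varepsilon$ from capacity, the simple random waypoint model has mean delay asymptotic to an explicit constant times $\varepsilon^{-1}\ln(1/\varepsilon)$. Within this class it can therefore be improved by a factor of order $\ln(1/\varepsilon)$, and by no more. Finally, we consider stationary Cox fleets, whose members share an environment such as a road system. In heavy traffic their delay is asymptotically at least $3\pi^2/32\approx0.925$ times our bound. For sparse fleets and short slots, we construct one that beats the bound.

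## I. Introduction

In a sparse IoT network, a sensor can save energy by storing packets until an MDC passes nearby. The price is delay, which depends on how the contacts are spread over time. Two fleets with the same density, mean speed and contact probability can produce very different queues.

Sun, Ma, Quek, Wang, Guo and Zhang [1] analyzed such a network under the simple random waypoint (SRWP) model. They treated contacts as an alternating renewal process and reduced delay by tuning densities, velocity and contact radius. They left heterogeneous speeds to future work. Here we optimize over the mobility model itself.

### A. Related Work

Liu et al. [2] proved that, at a fixed speed, straight lines minimize the time until a Poisson fleet first reaches a point. They also identified the resulting contact process as an M/G/∞ system. Their criterion concerns the first contact, whereas a loaded queue depends on the joint law of all contacts. First-contact latency for vehicles on roads was studied in [3], and delay bounds for controlled collectors were given in [4].

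The closest queueing comparison is due to Ramesan and Baccelli [5]. They used supermodular ordering to show that accelerating a given motion of interferers reduces a link's workload. They compared different mobility models by simulation and approximation. Supermodular comparisons of M/G/∞ traffic appear in [6], and the use of conditional Jensen inequalities for queues in random environments follows Rolski [7]. The $t\ln t$ variance of occupation times of Poisson systems of planar random walks is classical [8].

To our knowledge, no earlier work finds the optimal mobility model for a loaded sensor or the resulting minimum delay.

### B. Contributions and Organization

All results concern the model of Section II.

- Among Poisson fleets with independent, position-blind trajectories and a mean-speed budget, straight motion at a common constant speed is optimal at every load (Theorem 1).
- We give an explicit delay bound $D^*$ for these fleets, which is tight in the short-slot limit (Theorem 2).
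- We find the exact heavy-traffic asymptotics of SRWP, including a logarithmic factor that the renewal approximation misses (Theorem 3).
- In the heavy-traffic limit, Cox fleets improve on $D^*$ by less than $7.5\%$. A strict improvement is possible for sparse fleets and short slots (Theorem 4).

Section II defines the model, Section III develops the tools, and Section IV gives the theorems. Section V evaluates them, and Section VI concludes. Table I collects the notation.

**TABLE I: SUMMARY OF NOTATION**

| Notation | Definition |
|---|---|
| $\lambda,\ R,\ v$ | MDC density, contact radius, mean-speed budget |
| $\xi,\ \delta,\ \mu$ | Packet arrival rate, slot length, success probability |
| $a=\pi\lambda R^2,\ q=e^{-a}$ | Mean number of MDCs in range, Poisson no-contact probability |
| $\nu=2\lambda Rv$ | MDC arrival rate under straight motion |
| $\rho=\xi\delta/\mu,\ \varepsilon=1-q-\rho$ | Load, distance from capacity |

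## II. System Model

### A. Network and Mobility Model

The tagged sensor is at the origin. Let $V_t=1$ if no MDC is within distance $R$ in slot $t$, and $V_t=0$ otherwise.

**Definition 1.** In a *free fleet*, MDC $i$ is at $z_i+X^i_t$ in slot $t\in\mathbb Z$. The $z_i$ form a Poisson process of density $\lambda$. Independently, the $X^i$ are i.i.d. copies of a process $X$ with stationary increments, $X_0=0$ and $\mathrm E|X_1|\le v\delta$.

This allows turns, pauses, memory and heterogeneous speeds. Every free fleet has contact probability $1-q$. Two examples matter most.

- *Straight line (SL):* $X_t=tv\delta e$, where $e$ is a random unit vector.
- *SRWP:* pauses of duration $p\ge0$ alternate with straight legs of duration $w>0$ in independent uniform directions. Each MDC has an independent uniform phase. The leg length is $\ell=v(w+p)$, so $v$ is the mean speed, whereas in [1] it is the walking speed.

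**Definition 2.** In a *guided fleet*, the trajectories form a Poisson process on $(\mathbb R^2)^{\mathbb Z}$ conditionally on a random intensity measure $\omega$. The law of $\omega$ is invariant under shifts of space and time. The mean density is $\lambda$. The MDCs starting in a unit square travel an expected total distance of at most $\lambda v\delta$ in one slot.

These Cox fleets include free fleets, as well as stationary fleets that follow shared roads or cluster around access points.

### B. Traffic Model and Transmission Strategy

The arrivals $A_t$ are i.i.d. Poisson with mean $\xi\delta$. The success indicators $B_t$ are i.i.d. Bernoulli with mean $\mu\in(0,1]$, which corresponds to the coverage probability in [1]. Arrivals, successes and the fleet are independent.

Number the slots backwards from the present. The stationary backlog and, by Little's law, the mean delay are

$$Q=\sup_{n\ge0}\sum_{t=1}^nZ_t,\qquad Z_t=A_t-B_t(1-V_t),\qquad D=\delta+\frac{\mathrm EQ}{\xi}.$$

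The delay includes the final transmission slot. Infinite values are allowed.

**Remark 1.** The gating rule of [1] can only increase the backlog, so our lower bounds also hold under it. With $\mu=1$, they hold under any interference or scheduling that delivers at most one packet per contact slot. Like the contact analysis of [1], we do not model trips to access points triggered by collected traffic.

## III. Contact and Queueing Modeling

### A. Contact Model Characterization

Two discs of radius $R$ with centers at distance $x$ overlap in area

$$\gamma(x)=\int_{-R}^R\left(2\sqrt{R^2-y^2}-x\right)^+dy .$$

Thus $\gamma$ is convex and nonincreasing, and $\gamma(x)\ge\pi R^2-2Rx$.

Fix a horizon $[n]=\{1,\dots,n\}$. The *contact set* of an MDC is the set of slots in $[n]$ in which it is in range. In a free fleet, the numbers of MDCs with each nonempty contact set $S$ are independent Poisson variables. Write $\Gamma(S)$ for their means and $T_\Gamma$ for the union of all contact sets.

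A set function $g$ is *supermodular* if $g(S\cup S')+g(S\cap S')\ge g(S)+g(S')$. Write $\Gamma\succeq\Gamma'$ if $\sum_Sg(S)\Gamma(S)\ge\sum_Sg(S)\Gamma'(S)$ for all supermodular $g$ with $g(\emptyset)=0$.

**Lemma 1.** *If $\Gamma\succeq\Gamma'$ are finite intensities and $f$ is supermodular, then $\mathrm Ef(T_\Gamma)\ge\mathrm Ef(T_{\Gamma'})$.*

*Proof:* We use the standard Poisson interpolation. Let $T$ be the union under $\tau\Gamma+(1-\tau)\Gamma'$. Then

$$\frac{d}{d\tau}\mathrm Ef(T)=\mathrm E\sum_S\big(\Gamma(S)-\Gamma'(S)\big)\big(f(T\cup S)-f(T)\big).$$

The last factor is supermodular in $S$ and vanishes at $\emptyset$, so the derivative is nonnegative. ∎

**Lemma 2.** *Every free fleet satisfies $\Gamma\succeq\Gamma_{\rm SL}$.*

*Proof:* Let $g$ be supermodular with $g(\emptyset)=0$. Put $c_{ii}=g(\{i\})$ and, for $i<j$,

$$c_{ij}=g([i,j])-g([i+1,j])-g([i,j-1])+g([i+1,j-1])\ge0 .$$

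Splitting $S$ into maximal intervals and telescoping within each gives

$$g(S)\ge\sum_{[i,j]\subseteq S}c_{ij},\tag{1}$$

with equality when $S$ is an interval.

The mean number of MDCs in range throughout $[i,j]$ is $\lambda$ times the expected area common to the discs centered at $-X_i,\dots,-X_j$. Bezdek and Connelly [9] proved that the area common to finitely many planar discs does not decrease under a rearrangement that increases no distance between centers. We compare our centers with points placed in order on a line, with the same consecutive distances. The common area is then at least $\gamma(\sum_{t=i}^{j-1}|X_{t+1}-X_t|)$. By Jensen's inequality,

$$\sum_{S\supseteq[i,j]}\Gamma(S)\ge\lambda\gamma\big((j-i)v\delta\big),\tag{2}$$

with equality when $i=j$.

Hence $\sum_Sg(S)\Gamma(S)\ge\lambda\sum_{i\le j}c_{ij}\gamma((j-i)v\delta)$. Under SL all contact sets are intervals, so (1) and (2) are equalities. ∎

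### B. Queueing Model Characterization

Consider time intervals whose starting points form a Poisson process of rate $\nu$, with i.i.d. bounded lengths $L>0$. Let $V(t)$ indicate that $t$ is uncovered. Define

$$m(t)=\nu\,\mathrm E(L-t)^+,\qquad I=\int_0^\infty\big(e^{m(t)}-1\big)dt .$$

In the next lemma, $a=m(0)$, $q=e^{-a}$ and $\varepsilon=1-q-\rho$ refer to this process.

**Lemma 3.** *For $0<\rho<1-q$, the equation*

$$q\int_0^\infty se^{-st+m(t)}dt=1-\rho\tag{3}$$

*has a unique root $s>0$. The function $W(\rho)=q/s$ is continuous and has the following properties.*

1. *$\varepsilon W(\rho)\le q^2I$, and $\varepsilon W(\rho)\to q^2I$ as $\varepsilon\downarrow0$.*
2. *The queue with $V_t=V(t\delta)$ satisfies $D\ge W(\rho)/\rho$.*
3. *If $0<\eta<\varepsilon/2$ and $\nu\delta\le\eta/2$, then $D\le W(\rho+2\eta)/\rho+C\delta$, where $C$ depends only on $\rho,\mu,\eta$.*

*Proof:* See Appendix A.

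The SL contact process has this form [2]. Its rate is $2\lambda Rv$, and $L=2\sqrt{R^2-y^2}/v$ with $y$ uniform on $(-R,R)$. Therefore $m(t)=\lambda\gamma(vt)$. In the theorems below, $I$ refers to this choice.

## IV. Performance Analysis

### A. Optimal Mobility

**Theorem 1.** *For every free fleet, every $\xi,\delta,\mu$, and every nondecreasing convex $\varphi$,*

$$\mathrm E\varphi(Q)\ge\mathrm E\varphi(Q_{\rm SL}).$$

*Proof:* Condition on the arrivals and success indicators. For $T\subseteq[n]$, put

$$f(T)=\varphi\Big(\max_{0\le k\le n}\sum_{t\le k}\big(A_t-B_t\mathbf 1\{t\in T\}\big)\Big).$$

To show that $f$ is supermodular, it suffices to check its second difference at $i<j$ outside $T$. This is zero unless $B_i=B_j=1$.

In that case, let $x_0,x_1,x_2$ be the maximal partial sums over $k<i$, $i\le k<j$ and $k\ge j$. Put $\psi(x)=\varphi(\max(x_0,x))$, $y=\max(x_1,x_2)$ and $y'=\max(x_1,x_2-1)$. The second difference is

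$$[\psi(y)-\psi(y-1)]-[\psi(y')-\psi(y'-1)].$$

It is nonnegative because $\psi$ is convex and $y\ge y'$. Apply Lemmas 1 and 2, and let $n\to\infty$ by monotone convergence. ∎

### B. Minimum Delay

**Theorem 2.** *Let $0<\rho<1-q$, and let $s>0$ solve*

$$\int_0^\infty s\exp\big(-st-a+\lambda\gamma(vt)\big)dt=1-\rho .$$

*Every free fleet satisfies*

$$D\ge D^*:=\frac{e^{-a}}{\rho s}.$$

*Moreover, $D_{\rm SL}\to D^*$ as $\delta\to0$ with $\rho$ and $\mu$ fixed.*

*Proof:* The bound follows from Theorem 1 and Lemma 3(2). For the limit, let $\delta\to0$ and then $\eta\to0$ in Lemma 3(3). ∎

**Remark 2.** Rescaling time shows that $D^*$ is proportional to $1/v$. As $\rho\downarrow0$, integration by parts in (3) gives $\rho s\to\nu$. Thus $D^*\to q/\nu$, the optimal mean wait for a first contact that follows from [2]. As $\varepsilon\downarrow0$,

$$D^*\sim\frac{q^2I}{(1-q)\varepsilon}.\tag{4}$$

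### C. Delay under SRWP

**Theorem 3.** *Fix all parameters except $\xi$. As $\varepsilon\downarrow0$,*

$$D_{\rm SRWP}\sim\frac{2q^2aR^2}{(1-q)v\ell}\cdot\frac{\ln(1/\varepsilon)}{\varepsilon},$$

*while $\varepsilon D_{\rm SL}$ has a finite positive limit. Hence the best free fleet improves on SRWP by a factor $\Theta(\ln(1/\varepsilon))$.*

*Proof:* See Appendix B.

**Remark 3.** The delay formula in [1] has a simple pole at its stability boundary. The extra logarithm arises because the same MDC returns after long excursions. A renewal model treats these returns as independent contacts.

### D. Delay under Guided Mobility

**Theorem 4.**

*(a) Fix $\lambda,R,v,\delta,\mu$. Let $D_G$ be the infimum of $D$ over guided fleets, which may depend on the load. Then*

$$\liminf_{\varepsilon\downarrow0}\varepsilon D_G\ge\frac{q^2(e^a-1-a)}{(1-q)\nu},\qquad \liminf_{\varepsilon\downarrow0}\frac{D_G}{D^*}\ge\frac{3\pi^2}{32}.$$

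*(b) There is an absolute constant $a_0>0$ with the following property. Fix $\lambda,R,v,\mu$ with $a<a_0$. There is $c<1$ such that, for every sufficiently small $\varepsilon>0$ and then every sufficiently small $\delta$, some guided fleet has $D\le cD^*$.*

*Proof:* See Appendix C.

The fleet in (b) moves along parallel stripes of varying density. Their spacing is tuned near a zero of the Bessel function $J_1$. All locations then receive almost the same capacity, and those with more variable service receive slightly more.

## V. Numerical Results and Discussions

Take $R=10$ m, $\lambda=10^{-3}\,\mathrm m^{-2}$ and $v=5$ m/s. The capacity is $1-q\approx0.270$, and $D^*$ tends to $7.3$ s in light traffic.

In heavy traffic, (4) and (9) give $\lim\varepsilon D^*\le1.18$ s. Theorem 4 gives $\liminf\varepsilon D_G\ge1.08$ s, so guidance can gain little. For SRWP with $50$ m legs, $\varepsilon D$ grows as approximately $0.50\ln(1/\varepsilon)$ s. This loss is unbounded but grows slowly, and its coefficient is inversely proportional to the leg length.

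## VI. Conclusion

In the tagged-sensor model, turns, pauses and heterogeneous speeds never improve on constant-speed straight motion within a free fleet. The minimum delay is explicit in the short-slot limit, and SRWP exceeds the optimum by a logarithmic factor near capacity. For guided fleets, the heavy-traffic gain over $D^*$ is bounded, but its exact value remains open. Traffic-dependent routes and distance-dependent success probabilities also remain to be optimized.

## Appendix A: Proof of Lemma 3

Let $u(t)=\mathbb P(V(t)=1\mid V(0)=1)=qe^{m(t)}$, with Laplace transform $\hat u$. The function $u$ decreases continuously from $1$ to $q$. Hence $s\hat u(s)$ increases strictly and continuously from $q$ to $1$, which gives the root and its continuity. By (3),

$$\varepsilon W(\rho)=q^2\int_0^\infty e^{-st}\big(e^{m(t)}-1\big)dt .$$

Since $s\downarrow0$ as $\varepsilon\downarrow0$, this proves part 1.

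*The fluid queue.* We claim that

$$W(\rho)=\mathrm E\sup_{x\ge0}\int_0^x\big(V(t)-1+\rho\big)dt.\tag{5}$$

Starting from an uncovered time, exponential gaps of rate $\nu$ alternate with i.i.d. covered periods. Let $\beta$ be the Laplace transform of a covered period. The renewal equation gives $1/\hat u(s)=s+\nu(1-\beta(s))$. Put $\theta=s/(1-\rho)$. Then (3) says $\hat u(s)=1/\theta$, or

$$\theta\rho=\nu\big(1-\beta((1-\rho)\theta)\big).$$

On a clock that counts only uncovered time, the integral in (5) is a Lévy process with negative mean and no upward jumps. The last identity says that its Laplace exponent vanishes at $\theta$. By optional stopping, its supremum is exponential with rate $\theta$.

Under the stationary law, let $H$ be the time until the process is first uncovered. The integral first drops by $(1-\rho)H$, so the right side of (5) is $\mathrm Ee^{-sH}/\theta$. Regeneration at $H$ also gives

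$$\frac qs=\int_0^\infty e^{-st}\,\mathrm EV(t)\,dt=\mathrm Ee^{-sH}\,\hat u(s)=\frac{\mathrm Ee^{-sH}}\theta .$$

This proves (5).

*Part 2.* By stationarity we may take $V_t=V((t-U)\delta)$, with $U$ independent and uniform on $(0,1)$. Given $V(\cdot)$, the mean of $\sum_{t\le n}Z_t$ is $(\mu/\delta)\int_0^{n\delta}(V-1+\rho)$. The integral rises by at most $\rho\delta$ within a slot. Jensen's inequality gives $\mathrm EQ\ge(\mu/\delta)(W(\rho)-\rho\delta)$, which is the claim.

*Part 3.* Now take $V_t=V(t\delta)$. Let $K_n$ count right endpoints of intervals in $(0,n\delta]$. These form a Poisson process of rate $\nu$, and $\sum_{t\le n}V_t\le\delta^{-1}\int_0^{n\delta}V+K_n$. With $G_n=\sum_{t\le n}(Z_t-\mathrm E[Z_t\mid V])$,

$$\sum_{t\le n}Z_t\le\frac\mu\delta\int_0^{n\delta}(V-1+\rho+2\eta)+(G_n-\mu\eta n)+\mu(K_n-\eta n).$$

Given $V$, the increments of $G_n$ are independent and centered, with uniformly bounded exponential moments. Thus $e^{r(G_n-\mu\eta n)}$ is a supermartingale for some $r=r(\mu,\eta)>0$. So is $e^{K_n-\eta n}$, because $\nu\delta\le\eta/2$. The expected suprema of the last two terms are therefore bounded in terms of $\mu$ and $\eta$. Apply (5) to the first term and divide by $\xi=\mu\rho/\delta$. ∎

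## Appendix B: Proof of Theorem 3

Put $c=\mu\varepsilon=-\mathrm EZ_t$, $Y_n=\sum_{t\le n}(Z_t+c)$ and $F_n=\sum_{t\le n}V_t$. Constants $C$ do not depend on $n$ or $\varepsilon$.

*Step 1: variance.* Poisson void probabilities give

$$\operatorname{Cov}(V_0,V_k)=q^2\big(e^{\lambda\mathrm E\gamma(|X_k|)}-1\big).$$

The sum of $j$ SRWP legs has characteristic function $J_0(\ell|\cdot|)^j$, which is integrable for $j\ge5$. By the local limit theorem [10, Thm. 19.1], its density is $O(1/j)$ everywhere. It is also asymptotic to $1/(\pi\ell^2j)$ uniformly on bounded sets.

Given the phase, $X_k$ consists of $kv\delta/\ell+O(1)$ complete legs and an independent bounded remainder. Since $\int_{\mathbb R^2}\gamma(|x|)dx=(\pi R^2)^2$,

$$\operatorname{Cov}(V_0,V_k)\sim\frac\kappa k,\qquad\kappa=\frac{q^2aR^2}{v\ell\delta}.$$

Under SL the covariance vanishes for large $k$. In both cases,

$$\operatorname{Var}Y_n=n\big[\mu\rho+\mu(1-\mu)(1-q)\big]+\mu^2\operatorname{Var}F_n .$$

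Hence $\operatorname{Var}Y_n\sim n\Lambda(n)$ as $n\to\infty$ and $\varepsilon\to0$. Here $\Lambda(x)=2\mu^2\kappa\ln(e+x)$ for SRWP, and $\Lambda$ is a positive constant for SL.

*Step 2: fourth moment.* Let $O(z)=\#\{t\in[n]:|z+X_t|\le R\}$ and $b_r=\lambda\int\mathrm E\,O(z)^rdz$.

Under SRWP, condition on the phase and on all legs begun by slot $t$. The density bound shows that $|X_{t+k}-X_t|\le2R$ has conditional probability at most $C/(1+k)$. Summing over ordered contact times gives $b_r\le Cn\ln^{r-1}(e+n)$ for $r\le4$. Under SL, $O(z)$ is bounded, so $b_r\le Cn$.

Split the fleet into $K$ independent fleets of density $\lambda/K$. Let $O_i$ be the sum of the contact counts in fleet $i$. Its cumulants are $b_r/K$. Deleting that fleet changes $F_n$ by at most $O_i$. Revealing the fleets in order therefore gives martingale differences bounded by $O_i+\mathrm EO_i$. Burkholder's inequality yields

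$$\mathrm E(F_n-\mathrm EF_n)^4\le C\,\mathrm E\Big(\sum_{i\le K}(O_i+\mathrm EO_i)^2\Big)^2\xrightarrow[K\to\infty]{}C(b_4+b_2^2).$$

Given the fleet, $Y_n-\mu(F_n-\mathrm EF_n)$ is a sum of independent centered variables with bounded fourth moments. Consequently,

$$\mathrm EY_n^4\le Cn^2\Lambda(n)^2.\tag{6}$$

*Step 3: Brownian limit.* Let $N=\lceil\Lambda(c^{-2})/c^2\rceil$, so that $(cN)^2\sim N\Lambda(N)$. Define $y(u)=Y_{Nu}/(cN)$ by linear interpolation. Then $Q=cN\sup_{u\ge0}(y(u)-u)$.

For $T\ge1$ and $u,u'\in[0,T]$, stationarity and (6) give $\mathrm E|y(u)-y(u')|^4\le CT^{1/2}|u-u'|^2$. Kolmogorov's chaining estimate gives tightness and

$$\mathrm E\sup_{u\le T}y(u)^4\le CT^{5/2}.\tag{7}$$

Every subsequential limit is continuous and centered, with increment variances $|u-u'|$. Its increments over disjoint intervals are therefore uncorrelated.

The $V_t$ are decreasing functions of a Poisson process, so they are associated by the Harris–FKG inequality [11, Thm. 20.4]. The $Z_t$ are increasing in $(A_t,-B_t,V_t)$ and are also associated. Association passes to weak limits, and uncorrelated associated variables are mutually independent [12]. Every limit is thus a standard Brownian motion $\mathcal W$.

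*Step 4: the mean.* By (7),

$$\mathrm E\sup_{T\le u\le2T}(y(u)-u)^+\le T^{-3}\,\mathrm E\sup_{u\le2T}y(u)^4\le CT^{-1/2}.$$

Summing over dyadic intervals controls all $u\ge T$, uniformly in $\varepsilon$. On $[0,T]$, (7) gives uniform integrability. Therefore

$$\frac{\mathrm EQ}{cN}\to\mathrm E\sup_{u\ge0}(\mathcal W(u)-u)=\frac12 .$$

It follows that $D\sim\delta\Lambda(c^{-2})/(2\mu^2(1-q)\varepsilon)$. Substituting the two forms of $\Lambda$ gives both asymptotics, and Theorem 1 gives the last assertion. ∎

## Appendix C: Proof of Theorem 4

### A. Lower Bound

Averaging over arrivals and successes gives, by Jensen's inequality,

$$D\ge\frac\delta\rho\,\mathrm ES,\qquad S=\sup_{k\ge0}\sum_{t\le k}(V_t-q-\varepsilon).$$

Take any sequence of guided fleets with finite delay and $\varepsilon\downarrow0$. Given $\omega$, let $M_t$ be the mean number of MDCs in range in slot $t$. Let $N_t$ be the mean number in range in slot $t$ but not in slot $t+1$. Spatial invariance and the bound $\gamma(x)\ge\pi R^2-2Rx$ give

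$$\mathrm EM_t=a,\qquad\mathrm EN_t\le\nu\delta .$$

Jensen's inequality and finiteness of the delay give $q\le\mathrm EV_t=\mathrm Ee^{-M_t}\le q+\varepsilon$. By strict convexity, $M_t\to a$ in probability.

*Step 1: reduction to a random walk.* Fix an integer $b\ge4$ and a multiple $n$ of $b$. Given $\omega$, cut the contact sets into blocks of $b$ slots and sample the blocks independently. A supermodular function vanishing at $\emptyset$ is superadditive on disjoint sets, so this lowers the intensity in the order $\succeq$. By Lemma 1 and the supermodularity shown in Theorem 1, it cannot increase $\mathrm ES$.

After cutting, let $U_j$ be the sum of the $V_t$ over the $j$-th group of $n$ slots. The $U_j$ are independent given $\omega$. Realize each $U_j$ as its conditional quantile transform of a standard normal variable $G_j$, with the $G_j$ i.i.d. and independent of $\omega$.

By stationarity, the variables $\bar U_j=\mathrm E[U_j\mid G_j]$ are i.i.d. Conditioning on all the $G_j$ shows that $\mathrm ES\ge\mathrm E\bar S$. Here $\bar S$ is the maximum of the random walk with steps $\zeta_j=\bar U_j-n(q+\varepsilon)$.

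These steps lie in $[-n,n]$ and have mean $-d$ with $d\le n\varepsilon$. Suppose $d>0$. Then $\bar S$ has the law of $(\bar S+\zeta)^+$ for an independent step $\zeta$. The variable $P=(\bar S+\zeta)^-$ satisfies $P\le n$ and $\mathrm EP=d$. Equating second moments gives $2d\,\mathrm E\bar S=\mathrm E\zeta^2-\mathrm EP^2$. Hence

$$\mathrm ES\ge\frac{\operatorname{Var}\bar U_1}{2n\varepsilon}-\frac n2.\tag{8}$$

If $d\le0$, then either $\bar S=\infty$ or the variance is zero, so (8) still holds.

*Step 2: normal approximation.* Put $\sigma^2=\operatorname{Var}(U_1\mid\omega)$. For independent centered summands $H_i$ of total variance $\sigma^2>0$, the Wasserstein-1 distance from their sum to $N(0,\sigma^2)$ is at most $\sum_i\mathrm E|H_i|^3/\sigma^2$ [13]. Our centered block sums are bounded by $b$, and the quantile coupling attains this distance. Averaging over $\omega$ gives

$$\mathrm E\big|\bar U_1-\mathrm E\bar U_1-(\mathrm E\sigma)G_1\big|\le b .$$

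Let $G'$ be $G_1$ clipped to $[-\ln n,\ln n]$. By Cauchy–Schwarz,

$$\sqrt{\operatorname{Var}\bar U_1}\ge\mathrm E[(\bar U_1-\mathrm E\bar U_1)G']\ge\mathrm E\sigma\cdot\mathrm E[G_1G']-b\ln n .$$

*Step 3: conditional variance.* For $s\le t$ in one block, let $M_{st}$ be the conditional mean number of MDCs in range in both slots. Then

$$\operatorname{Cov}(V_s,V_t\mid\omega)=e^{-M_s-M_t}(e^{M_{st}}-1),\qquad M_{st}\ge\Big(M_s-\sum_{r=s}^{t-1}N_r\Big)^+ .$$

Let $\chi(x)=e^{(a-x)^+}-1$. On $[0,\infty)$ it is convex, nonincreasing, bounded and Lipschitz, with integral $h=e^a-1-a$. The covariance is thus at least $q^2\chi(\sum_{r=s}^{t-1}N_r)-o(1)$, where the error tends to zero in probability.

Put $\theta=1-b^{-1/2}$, $\bar N=n^{-1}\sum_{t\le n}N_t$ and $x=\bar N/\theta+a/\sqrt b$. For each lag $0\le k\le\sqrt b$, at least $\theta n$ pairs lie in a common block. Their arguments of $\chi$ sum to at most $kn\bar N$. Also, $\chi(kx)=0$ for $k>\sqrt b$. Jensen's inequality, followed by the trapezoid bound for convex functions, gives

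$$\sigma^2\ge q^2\theta n\sum_{k\in\mathbb Z}\chi(|k|x)-o(1)\ge\frac{2q^2\theta nh}{x}-o(1).$$

Since $x\ge a/\sqrt b$, the main term is bounded, and we may take square roots and expectations. Convexity of $x^{-1/2}$ yields

$$\liminf_{\varepsilon\downarrow0}\frac{(\mathrm E\sigma)^2}{n}\ge\frac{2q^2\theta h}{\nu\delta/\theta+a/\sqrt b}.$$

Combine this with Step 2 and (8). Letting $\varepsilon\to0$, then $n\to\infty$, then $b\to\infty$ gives $\liminf\varepsilon\,\mathrm ES\ge q^2h/(\nu\delta)$. This proves the first inequality in (a).

*Step 4: comparison with $D^*$.* Let $I_0=\int_0^\infty\lambda\gamma(vt)dt=8\lambda R^3/(3v)$. Substitute $y=\lambda\gamma(vt)$ and put $r(y)=-dt/dy$. By convexity of $\gamma$, the function $r$ is nonincreasing, while $(e^y-1)/y$ is increasing. Chebyshev's integral inequality with weight $y\,dy$ gives

$$I=\int_0^a(e^y-1)r(y)dy\le\frac{2hI_0}{a^2}=\frac{32}{3\pi^2}\cdot\frac h\nu.\tag{9}$$

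Together with (4), this proves the second inequality.

### B. Construction

Let $\Theta$ be uniform on $[0,2\pi)$. Given $\Theta$, place MDCs as a Poisson process with density $\lambda(1+\cos(ky/R+\Theta))$ at height $y$. Let them all move horizontally at speed $v$. For $k>0$, this is a guided fleet.

Given $\Theta$, the contact intervals satisfy Lemma 3, with rate at most $2\nu$. Integrating the chord length and its square across the disc gives

$$a_\Theta=a\big(1+\alpha(k)\cos\Theta\big),\qquad\int_0^\infty m_\Theta(t)dt=I_0\big(1+\beta(k)\cos\Theta\big),$$

where $\alpha(k)=2J_1(k)/k$ and $\beta(k)=3(\sin k-k\cos k)/k^3$. Since $m_\Theta\le a_\Theta$,

$$I_\Theta\le e^{a_\Theta}I_0\big(1+\beta(k)\cos\Theta\big).$$

The first positive zero $k_0\approx3.83$ of $J_1$ is simple and lies in $(\pi,5\pi/4)$. Hence $\beta_0=\beta(k_0)\in(0,1)$. For small $\varepsilon$, choose $k=k(\varepsilon)\to k_0$ with $qa\,\alpha(k)=\varepsilon\beta_0/2$. Uniformly in $\Theta$,

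$$\varepsilon_\Theta:=1-e^{-a_\Theta}-\rho=\varepsilon\Big(1+\frac{\beta_0}2\cos\Theta\Big)+O(\varepsilon^2).$$

Apply parts 1 and 3 of Lemma 3 with $\eta=\varepsilon^2$. The error term is uniform in $\Theta$, so as $\varepsilon\downarrow0$,

$$\limsup_{\delta\to0}\rho D\le\mathrm E\frac{e^{-2a_\Theta}I_\Theta}{\varepsilon_\Theta-2\varepsilon^2}\le\big(e^ac_0+o(1)\big)\frac{q^2I_0}{\varepsilon},$$

where

$$c_0=\mathrm E\,\frac{1+\beta_0\cos\Theta}{1+\frac12\beta_0\cos\Theta}=2-\frac1{\sqrt{1-\beta_0^2/4}}\in(0,1).$$

On the other hand, $\rho D^*\sim q^2I/\varepsilon$ and $I\ge I_0$. Part (b) follows with $a_0=-\ln c_0$ and any $c\in(e^ac_0,1)$. ∎

## References

[1] H. Sun, Y. Ma, T. Q. S. Quek, X. Wang, K. Guo, and H. Zhang, "MDC enhanced IoT networks: Network modeling and performance analysis," arXiv:2211.00514, 2022.

[2] B. Liu, O. Dousse, P. Nain, and D. Towsley, "Dynamic coverage of mobile sensor networks," arXiv:1101.0376, 2011.

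[3] C.-S. Choi and F. Baccelli, "Spatial and temporal analysis of direct communications from static devices to mobile vehicles," arXiv:1901.10401, 2019.

[4] G. D. Çelik and E. Modiano, "Dynamic vehicle routing for data gathering in wireless networks," arXiv:1008.4629, 2010.

[5] N. S. Ramesan and F. Baccelli, "How wireless queues benefit from motion: An analysis of the continuum between zero and infinite mobility," arXiv:2010.11749, 2020.

[6] S. Vanichpun and A. M. Makowski, "Positive correlations and buffer occupancy: Lower bounds via supermodular ordering," in *Proc. IEEE INFOCOM*, 2002.

[7] T. Rolski, "Queues with non-stationary input stream: Ross's conjecture," *Adv. Appl. Probab.*, vol. 13, 1981.

[8] J. T. Cox and D. Griffeath, "Large deviations for Poisson systems of independent random walks," *Z. Wahrsch. Verw. Gebiete*, vol. 66, 1984.

[9] K. Bezdek and R. Connelly, "Pushing disks apart: The Kneser–Poulsen conjecture in the plane," *J. Reine Angew. Math.*, vol. 553, 2002.

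[10] R. N. Bhattacharya and R. Ranga Rao, *Normal Approximation and Asymptotic Expansions*. Wiley, 1976.

[11] G. Last and M. Penrose, *Lectures on the Poisson Process*. Cambridge Univ. Press, 2017.

[12] C. M. Newman, "Normal fluctuations and the FKG inequalities," *Commun. Math. Phys.*, vol. 74, 1980.

[13] L. Goldstein, "Bounds on the constant in the mean central limit theorem," *Ann. Probab.*, vol. 38, 2010.
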